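# How many individuals can be certified as affected under model-X? Sharp limits for continuous treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile conditional randomization test of Sesia and Sun bounds individual effects of a binary treatment. We study how far such inferences can be improved when the treatment has any known distribution and individual response curves are arbitrary. For i.i.d. data with positive conditional densities and no covariates, we give a formula for the best level-$\alpha$ upper confidence bound on the number of unaffected individuals. For $\alpha\le0.05$, it is correct up to universal constants when its value lies between $112\log(1/\alpha)$ and $n$. It is asymptotically exact if $\alpha\to0$ and its value is far from both ends. In the Gaussian linear model with a Gaussian treatment and fixed $\alpha$, the best bound has order $n^{1-R^2}(\log n)^{R^2-1/2}$. Under a monotone likelihood ratio, a finite-sample test comparing the most extreme doses attains the formula up to a universal factor without knowing the outcome model. By contrast, methods justified only by swapping a fixed number of knockoffs leave a constant fraction of individuals uncertified. In the Gaussian model, assuming linear response curves improves the rate if $R^2<1/2$, but not if $R^2>1/2$.

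## 1 Introduction

### 1.1 Background and motivation

Model-X methods [1] test conditional independence using only the distribution of the treatment. A rejection shows that somebody responds to the treatment, but not how many people do. Sesia and Sun [2] proposed two remedies. Their selective knockoff filter localizes associations within subgroups, and they evaluate it by its *homogeneity*: the fraction of a reported group that is truly affected. Their quantile conditional randomization test (QCRT) bounds quantiles of individual effects in a partially linear model. They leave open extensions of the QCRT beyond that model, its binary treatment, and its continuous outcome.

With a binary treatment, there is a familiar obstacle. Any overlap between the two outcome distributions could consist of unaffected individuals. Hence, if the distributions overlap, homogeneity near one cannot be certified at any sample size, even when everybody has the same nonzero effect.

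With an unbounded treatment, the overlap common to *all* doses may vanish. Identification bounds then say that everybody is affected, but a finite sample contains few extreme doses. The limit becomes a statistical question, and this paper answers it.

### 1.2 Preview of our contributions and related work

First, we characterize the smallest number $N^*$ of unaffected individuals that a valid test can rule out, for each distribution with positive conditional densities (Theorem 1). In the Gaussian linear model we obtain its order, and its exact constant as $\alpha\to0$ with $\log(1/\alpha)=o(n)$ (Theorem 2). For example, if the treatment explains half of the outcome variance, then in that regime

$$N^*\sim\sqrt{2\pi n\log(1/\alpha)}.$$

A balanced binary treatment explaining the same variance leaves about $0.32\,n$ individuals uncertified.

Second, we give a finite-sample test of the QCRT hypothesis for arbitrary ordered treatments, outcomes, and response curves (Theorem 3). Without covariates, it attains the formula up to a constant under a monotone likelihood ratio (Theorem 4). Its quantile bounds are first-order optimal in the Gaussian model (Theorem 5). Third, we determine what is lost by relying on knockoffs and, in the Gaussian model, what is gained by assuming linearity (Theorems 6 and 7).

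Randomization inference for effect quantiles was developed by Caughey et al. [3] and strengthened by Chen and Li [4]. The closest work is that of Du and Li [5], who show that a Kolmogorov–Smirnov test asymptotically attains the identification bounds of [6]. Michel and Näf [7] study the related problem of lower confidence bounds for total variation. These papers concern two arms. For several arms, the largest possible unaffected fraction is the Doeblin coefficient, by its coupling characterization [8]. That is a population statement, and the coefficient is zero in our main example. To our knowledge, the finite-sample limit below is new.

Several ingredients are borrowed. Clipped likelihood ratios go back to Huber [9], and pairing an e-value with a nearest null distribution follows [10]. Our test combines the Kolmogorov–Smirnov approach of [5] with the attention to extreme observations of Olmstead and Tukey [11]. Theorem 7 uses a truncated second-moment argument familiar from sparse mixture detection [12], and the fact that three or more doses identify the variance of a random slope [13].

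### 1.3 Basic notation and setup

Individual $i\in[n]$ has covariates $Z^i$ and a measurable response curve $f^i$ with values in a standard Borel space. Given all covariates and curves, the treatments $X^i\sim P_{X\mid Z}(\cdot\mid Z^i)$ are independent, with $P_{X\mid Z}$ known. We observe $Z^i$, $X^i$, and $Y^i=f^i(X^i)$. An individual is *unaffected* if $f^i$ is constant. For $q>0$, consider

$$\mathcal H_q:\ \text{at least } q \text{ individuals are unaffected}.$$

A possibly randomized test is *valid* if it rejects with probability at most $\alpha$ for all fixed covariates and curves satisfying the null. Throughout, $\alpha\le0.05$ and $\ell=\log(1/\alpha)$.

Power is evaluated on i.i.d. data from a distribution $P$. Define

$$N^*=\inf\{q:\text{ some valid test of }\mathcal H_q\text{ has power at least }1/2\text{ under }P\}.$$

The test may be tailored to $P$. Therefore, for any $q<N^*$, every valid upper confidence bound on the number of unaffected individuals is at least $q$ with probability above $1/2$. All power results use the following setting.

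**Assumption 1.** There are no covariates, and $Y\mid X=x$ has a density $p(y\mid x)\in(0,\infty)$ with respect to a $\sigma$-finite measure $dy$.

Our main example is the Gaussian model

$$Y=\beta X+\sigma\varepsilon,\qquad X,\varepsilon\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\tag{1}$$

with fixed $\beta,\sigma>0$. Put $s=\beta^2/\sigma^2$ and $R^2=s/(1+s)$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

## 2 The limits of certifying individual effects

### 2.1 A smoothed Doeblin coefficient

For $\theta\in(0,1)$, define $\nu_\theta(y)>0$ and $\delta(\theta)$ by

$$\mathbb E\left[\left(1-\frac{p(y\mid X)}{\nu_\theta(y)}\right)_+\right]=\theta,\qquad \delta(\theta)=\int\nu_\theta(y)\,dy.\tag{2}$$

The function $\delta$ increases continuously from the Doeblin coefficient $\int\operatorname{ess\,inf}_x p(y\mid x)\,dy$ to infinity (Lemma A1). Let $\bar q$ be the unique solution of

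$$\int_0^1\big(\bar q-n\,\delta(\theta)\big)_+\,d\theta=\ell,\tag{3}$$

and define $\bar\theta$ by $n\delta(\bar\theta)=\bar q$. Note that $\bar\theta\bar q\ge\ell$.

**Theorem 1.** *Under Assumption 1, the following hold for every $n$.*

*(a) For any $\eta>0$, some valid test of $\mathcal H_{(1+\eta)\bar q}$ has power at least $1-1/(\eta^2\ell)$.*

*(b) If $0<\eta<1/3$ and $8\ell/\eta^2\le\bar q\le\eta n$, every valid test of $\mathcal H_{(1-3\eta)\bar q}$ has power at most $17/(\eta^2\ell)$.*

*(c) If $112\ell\le\bar q\le n$, then $\bar q/28\le N^*\le2\bar q$.*

*In particular, $N^*/\bar q\to1$ along any sequence of problems with $\ell\to\infty$, $\bar q/\ell\to\infty$, and $\bar q/n\to0$.*

The treatment may be a vector here. Part (a) is attained by the upper confidence bound

$$\hat N=\frac1{\bar\theta}\left(\ell+\sum_{i=1}^nW^i\right),\qquad W^i=\log_+\frac{\nu_{\bar\theta}(Y^i)}{p(Y^i\mid X^i)}.\tag{4}$$

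Intuitively, an unaffected individual sometimes receives a dose at which its fixed outcome looks implausible, and $W^i$ records this. The bound (4) remains valid if $p$ is a fixed but incorrect working model.

### 2.2 The Gaussian linear model

**Theorem 2.** *In model (1), if $n\to\infty$ and $\ell=o(n)$, then*

$$\bar q\sim C_s\,n^{1-R^2}\,\ell^{R^2}\,\big(\log(n/\ell)\big)^{R^2-1/2},$$

*where, with $B$ the beta function,*

$$C_s^{1+s}=\frac{\sqrt s}{2}\,B\!\left(\frac s2,\frac s2\right)\left(1+\frac1s\right)^{2s}\left(\frac{4\pi}{1+s}\right)^{(s-1)/2}.$$

*If also $\ell\to\infty$, then $N^*\sim\bar q$. For fixed $\alpha$, $N^*\asymp n^{1-R^2}(\log n)^{R^2-1/2}$.*

Thus the variance explained is the exponent at which certified homogeneity can approach one. The example in Section 1.2 follows from $C_1=\sqrt{2\pi}$.

The value of $N^*$ is the same if $X=m(Z)+\xi$ and $Y=g(Z)+\beta\xi+\sigma\varepsilon$, with $\xi,\varepsilon$ independent standard normals independent of $Z$. Indeed, subtracting $m$ and $g$ preserves constant curves and turns $Z$ into independent noise. In that case, $R^2$ is the partial coefficient of determination.

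## 3 Quantile inference for arbitrary response curves

### 3.1 A corner randomization test

Suppose outcomes are real and treatments lie in a closed subset of $\mathbb R$. Define

$$\tau^i=\sup_{x<x'}\frac{f^i(x')-f^i(x)}{x'-x}.$$

In the partially linear model $Y^i=g(Z^i,C^i)+\tau^iX^i$ of [2], this is the individual effect. Sort these values increasingly and, for $q\in[n]$, consider the QCRT hypothesis

$$\mathcal H_{q,c}:\ \tau_{(q)}\le c.$$

It states that $f^i(x)-cx$ is non-increasing for at least $q$ individuals. A valid test of $\mathcal H_{q,0}$ is thus also valid for $\mathcal H_q$.

Write $X^i=F^{-1}(U^i\mid Z^i)$, where $F$ is the known conditional distribution function and $U^i$ is uniform, using auxiliary randomization at atoms. Fix $u\in(0,1/2]$, and let

$$\mathcal I_-=\{i:U^i\le u\},\qquad\mathcal I_+=\{i:U^i>1-u\}.$$

Fit any function $\hat g$ on the data of the individuals outside these two sets. With $r^i=Y^i-cX^i-\hat g(Z^i)$, compute

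$$T=\min_{y\in[-\infty,\infty]}\Big(\#\{i\in\mathcal I_-:r^i>y\}+\#\{i\in\mathcal I_+:r^i\le y\}\Big).$$

This counts the points in the two discordant corners of the scatter plot. For its reference distribution, let $S_1,\dots,S_q$ be i.i.d., equal to $+1$ and $-1$ with probability $u$ each and to zero otherwise. Define

$$T^0=\min_{0\le k\le q}\Big(\#\{j>k:S_j=-1\}+\#\{j\le k:S_j=+1\}\Big).$$

The *corner test* rejects if $G(T)\le\alpha$, where $G$ is the distribution function of $T^0$.

**Theorem 3.** *For any $P_{X\mid Z}$, $q\in[n]$, $c\in\mathbb R$, $u\in(0,1/2]$, and fitting algorithm, the corner test is valid for $\mathcal H_{q,c}$.*

When $u$ is small, almost all observations are available for fitting $\hat g$.

### 3.2 Optimality of the corner test

In this section, $\hat g=0$. Recall that $p$ has a *monotone likelihood ratio* if

$$p(y'\mid x)\,p(y\mid x')\le p(y\mid x)\,p(y'\mid x')\qquad\text{for }x\le x',\ y\le y'.\tag{5}$$

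Examples include increasing regression functions with Gaussian or logistic noise, and logistic, probit, or Poisson regressions with positive slopes.

**Theorem 4.** *Suppose Assumption 1 and (5) hold. If $30\ell/q\le u\le\ell/(2\bar q)$, the corner test rejects $\mathcal H_{q,0}$ with probability at least $1-\alpha$. In particular, the choice $u=30\ell/q$, which does not depend on $P$, has this power for every $q\in[n]$ with $q\ge60\bar q$.*

In the Gaussian model, the optimal lower bounds on effect quantiles can be found to first order.

**Theorem 5.** *In model (1), fix $\alpha$ and $\eta\in(0,1)$. Suppose $q\to\infty$ and $\limsup q/n<1$, and put*

$$\Delta=\sigma\,\frac{\bar\Phi^{-1}\big(q/(2n)\big)}{\sqrt{2\log q}}.$$

*(a) For $c=\beta-(1-\eta)\Delta$, every valid test of $\mathcal H_{q,c}$ has power at most $\alpha+o(1)$.*

*(b) For $c=\beta-(1+\eta)\Delta$, the corner test with $u=(\log q)/q$ has power tending to one.*

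The value $\beta-\Delta$ is also the identification bound of a two-arm experiment with doses $\pm\sqrt{2\log q}$. These are roughly the most extreme doses that $q$ hidden non-responders would receive. In particular, lower bounds on the median effect can be consistent, but only at rate $(\log n)^{-1/2}$.

## 4 The roles of knockoffs and linearity

### 4.1 A lower bound for knockoff-based certificates

The guarantee of the selective knockoff filter rests on swapping each treatment with one knockoff. More generally, suppose each treatment has $K\ge1$ knockoffs [14]. That is, the tuples $(X^i,\tilde X^i_1,\dots,\tilde X^i_K)$ are i.i.d., each tuple is exchangeable, and the knockoffs are independent of the outcome given the treatment.

Call a test *swap-valid* if it has level $\alpha$ for all fixed null curves and all fixed tuples, when each tuple is independently put in uniformly random order and its first entry is the treatment.

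**Theorem 6.** *Suppose Assumption 1 holds.*

*(a) For any knockoff construction and any $q\le\frac n4\,\delta\big(\frac1{2K+2}\big)$, every swap-valid test of $\mathcal H_q$ has power at most $\alpha+e^{-q/4}$.*

*(b) Suppose (5) holds, $X$ is continuously distributed, and $K+1\ge2\bar q/\ell$. For a suitable knockoff construction and any $q\in[n]$ with $q\ge30\ell(K+1)$, some swap-valid test of $\mathcal H_q$ has power at least $1-\alpha$.*

*(c) In model (1) with fixed $\alpha$, order $n^{1-R^2}(\log n)^{R^2-1/2}$ knockoffs per individual are necessary and sufficient for a swap-valid test to have power $1/2$ at some $q=O(N^*)$.*

With one knockoff, the positive fraction $\delta(1/4)/4$ cannot be ruled out as $n\to\infty$, whatever statistic is used.

### 4.2 What the partially linear model buys

Define $N^*_{\mathrm{lin}}$ like $N^*$, but require validity only when every $f^i$ is affine. This is the model of [2] with a continuous treatment.

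**Theorem 7.** *In model (1) with fixed $\alpha$,*

$$N^*_{\mathrm{lin}}\asymp\begin{cases}\sqrt n,&R^2<1/2,\\ n^{1-R^2}(\log n)^{R^2-1/2},&R^2>1/2.\end{cases}$$

When $R^2>1/2$, the corner test therefore has the optimal order even among tests that assume linearity and know $\beta$ and $\sigma$.

## 5 Discussion

Formula (3) interpolates between the overlap of the outcome distributions and the information available in a finite sample. It also shows where improvements over the binary QCRT come from: rare, extreme doses. If doses are bounded and the noise is Gaussian, then $\delta(0+)>0$ and a constant fraction remains uncertified. The treatment distribution must therefore be known in its tails, which is natural in a designed experiment and demanding in an observational study.

We have not determined the exact constant at fixed $\alpha$, or the logarithmic factor of $N^*_{\mathrm{lin}}$ at $R^2=1/2$. The corner test is valid with covariates, but its power with a fitted adjustment is not analyzed here. The universal constants have not been optimized.

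## A1 Mathematical proofs

We repeatedly use Chernoff's bound: a binomial variable with mean $m$ is at most $(1-\eta)m$ with probability at most $e^{-\eta^2m/2}$.

### A1.1 The limits of certifying individual effects

**Lemma A1.** *Under Assumption 1, (2) has a unique solution. The function $\delta$ is finite, continuous, and strictly increasing, with the limits stated in Section 2.1. Further, $W=\log_+[\nu_\theta(Y)/p(Y\mid X)]$ satisfies*

$$\mathbb E_PW=\int_0^\theta\delta(\vartheta)\,d\vartheta,\qquad\mathbb E_PW^2\le\theta\,\delta(\theta).$$

**Lemma A2.** *Suppose $Q$ has the correct treatment distribution and $Q(\cdot\mid x)\ge\mu$ for all $x$, where $\mu$ is a measure of mass $a$. Under $Q^n$, any valid test of $\mathcal H_q$ rejects with probability at most $\alpha+\mathbb P[\mathrm{Bin}(n,a)<q]$.*

*Proof of Theorem 1.* Write $\theta=\bar\theta$, $\nu=\nu_{\bar\theta}$, and $\delta=\bar q/n$. By (3) and Lemma A1,

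$$\theta\bar q-n\,\mathbb E_PW=\ell.\tag{A1}$$

*(a)* Reject $\mathcal H_q$ if $\sum_iW^i\le\theta q-\ell$. We always have $e^{-W^i}\le1$. For an unaffected individual, (2) gives $\mathbb Ee^{-W^i}=1-\theta$. By independence and Markov's inequality, the null rejection probability is at most $e^{\theta q-\ell}(1-\theta)^q\le\alpha$.

For $q=(1+\eta)\bar q$, the threshold equals $n\mathbb E_PW+\eta\theta\bar q$ by (A1). Under $P$, the variance of $\sum_iW^i$ is at most $\theta\bar q$. Chebyshev's inequality bounds the probability of not rejecting by $1/(\eta^2\theta\bar q)\le1/(\eta^2\ell)$.

*A nearby null distribution.* In both remaining parts, $\delta\le1$. Define

$$d(x)=\int\big(\nu(y)-p(y\mid x)\big)_+dy,\qquad p_1(y\mid x)=\frac{\max\{p(y\mid x),\nu(y)\}}{1+d(x)}.$$

Then $p_1$ is a conditional density and $d(x)\le\delta$. Also, $\mathbb Ed(X)=\theta\delta$ by (2). Hence

$$\mathrm{KL}(P\|P_1)=\mathbb E\log(1+d(X))-\mathbb E_PW\le\theta\delta-\mathbb E_PW=\ell/n.$$

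For $\kappa\in(0,1)$, let $p_\kappa=(1-\kappa)p+\kappa p_1$. By convexity, $\mathrm{KL}(P^n\|P_\kappa^n)\le\kappa\ell$. Since $p_\kappa\ge\kappa\nu/(1+\delta)$, Lemma A2 applies to $P_\kappa$ with binomial mean

$$m=\kappa\bar q/(1+\delta).$$

*(b)* Take $\kappa=1-\eta$. As $\delta\le\eta$, we have $(1-\eta)m\ge(1-3\eta)\bar q$ and $m\ge\bar q/4\ge2\ell/\eta^2$. By Lemma A2 and Chernoff's bound, a valid test of $\mathcal H_{(1-3\eta)\bar q}$ rejects with probability at most $2\alpha$ under $P_\kappa^n$.

Let $\xi=\log(p_\kappa/p)$. Since $e^\xi\ge1/2$, Taylor's theorem gives $e^\xi-1-\xi\ge\xi^2/4$. Taking expectations, $\mathbb E_P\xi^2\le4\,\mathrm{KL}(P\|P_\kappa)$. Thus $\Lambda=\log(dP^n/dP^n_\kappa)$ has mean at most $(1-\eta)\ell$ and variance at most $4\ell$ under $P^n$. The power is therefore at most

$$P^n\big[\Lambda>(1-\eta/2)\ell\big]+2\alpha\,e^{(1-\eta/2)\ell}\le\frac{16}{\eta^2\ell}+2e^{-\eta\ell/2}\le\frac{17}{\eta^2\ell}.$$

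*(c)* The upper bound is (a) with $\eta=1$. For the lower bound, take $\kappa=1/7$, so that $m\ge\bar q/14\ge8\ell$. A valid test of $\mathcal H_{\bar q/28}$ rejects with probability at most $\alpha+e^{-m/8}\le2\alpha$ under $P_\kappa^n$. If its power were at least $1/2$, the data-processing inequality would give

$$\frac\ell7\ge\frac12\log\frac1{8\alpha(1-2\alpha)}\ge\frac{\ell-\log8}{2}.$$

This is false for $\ell\ge\log20$.

The final claim follows from (a) and (b), applied with each fixed small $\eta$. $\square$

*Proof of Lemma A1.* Fix $y$, abbreviate $p=p(y\mid X)$, and let $h_y(v)=\mathbb E(1-p/v)_+$. This is a continuous distribution function on $(0,\infty)$. It is strictly increasing where it is positive, and it is always below one. Hence $\nu_\theta(y)$ is its unique $\theta$-quantile, and it increases continuously from $\operatorname{ess\,inf}p$ to infinity.

By (2), $(1-\theta)\nu_\theta=\mathbb E\min(p,\nu_\theta)\le\mathbb Ep$, so $\delta(\theta)\le1/(1-\theta)$. The claims about $\delta$ follow by dominated and monotone convergence.

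By Tonelli's theorem, $h_y$ has density $v^{-2}\,\mathbb E[p\,\mathbb 1\{p<v\}]$. Therefore

$$\mathbb E\big[p\log_+(\nu_\theta/p)\big]=\int_0^{\nu_\theta}\frac{\mathbb E[p\,\mathbb 1\{p<v\}]}{v}\,dv=\int_0^{\nu_\theta}v\,dh_y(v)=\int_0^\theta\nu_\vartheta\,d\vartheta.$$

Since $(\log r)^2\le r-1$ for $r\ge1$, we also have $\mathbb E[p\log_+^2(\nu_\theta/p)]\le\mathbb E(\nu_\theta-p)_+=\theta\nu_\theta$. Integrating both relations over $y$ completes the proof. $\square$

*Proof of Lemma A2.* Generate the curves independently of each other and of the treatments. With probability $a$, take a constant drawn from $\mu/a$. Otherwise, take a random measurable curve whose value at each $x$ has law $(Q(\cdot\mid x)-\mu)/(1-a)$. Such a curve exists because a kernel into a standard Borel space can be represented as a measurable function of $x$ and a uniform variable.

The resulting data have law $Q^n$, and at least a $\mathrm{Bin}(n,a)$ number of individuals are unaffected. Conditioning on the curves gives the result. $\square$

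*Proof of Theorem 2.* Rescale so that $p(y\mid x)=\phi(y-bx)$, with $b=\sqrt s$. Let $\theta\to0$ and $t=\bar\Phi^{-1}(\theta)$, so that $\theta\sim\phi(t)/t$.

*Step 1: the shape of $\nu_\theta$.* For $r>0$, integrating over $|y-bx|>r$ gives

$$h_y(\phi(r))=\sum_\pm\int_0^\infty\phi\Big(\frac{r\pm y}{b}+v\Big)\big(1-e^{-brv-sv^2/2}\big)\,dv.$$

Fix $w\in\mathbb R$ and $a>0$. Set $y=w/(bt)$ and $r=bt-(\log a)/(bt)$, so that $\phi(r)/\phi(bt)\to a$. Replacing $v$ by $v/t$ and using dominated convergence,

$$\frac{h_y(\phi(r))}{\theta}\to\sum_\pm(ae^{\mp w})^{1/s}\int_0^\infty e^{-v}(1-e^{-sv})\,dv=2R^2a^{1/s}\cosh(w/s).$$

The limit is strictly increasing in $a$, and $h_y$ is monotone. Hence

$$\frac{\nu_\theta(w/(bt))}{\phi(bt)}\to\big(2R^2\cosh(w/s)\big)^{-s}.\tag{A2}$$

*Step 2: integration.* Let $t'=\bar\Phi^{-1}(2\theta)=t-O(1/t)$. With probability at least $2\theta$, we have $p(y\mid X)\le\phi(|y|+bt')$. Thus $h_y\big(2\phi(|y|+bt')\big)\ge\theta$, and $\nu_\theta(y)\le2\phi(|y|+bt')$. For small $\theta$, the left side of (A2) is therefore at most a constant times $e^{-|w|/2}$.

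We may now integrate (A2). Using $\int(2\cosh v)^{-s}dv=B(s/2,s/2)/2$ and $\phi(bt)/(bt)\sim\theta^s(\sqrt{2\pi}\,t)^{s-1}/b$, we obtain

$$\delta(\theta)\sim\frac{\sqrt s}2\,B\Big(\frac s2,\frac s2\Big)\Big(1+\frac1s\Big)^s\,\theta^s\,\big(4\pi\log(1/\theta)\big)^{(s-1)/2}.\tag{A3}$$

*Step 3: solving (3).* By (A3), $\delta(v\theta)/\delta(\theta)\to v^s$ for each $v>0$. Bounded convergence on $v\in(0,1)$ gives $\int_0^\theta\delta\sim\theta\delta(\theta)/(1+s)$.

Since $\ell/n\to0$, we have $\bar\theta\to0$, and (3) becomes $\ell\sim R^2\bar\theta\bar q$. Together with $\bar q=n\delta(\bar\theta)$ and (A3), this gives $\log(1/\bar\theta)\sim\log(n/\ell)/(1+s)$. Substituting $\bar\theta\sim\ell/(R^2\bar q)$ into (A3) yields

$$\bar q^{\,1+s}\sim C_s^{1+s}\,n\,\ell^s\,\big(\log(n/\ell)\big)^{(s-1)/2},$$

as claimed. In particular, $\bar q/\ell\to\infty$ and $\bar q/n\to0$, so Theorem 1 gives the statements about $N^*$. $\square$

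### A1.2 Quantile inference for arbitrary response curves

*Proof of Theorem 3.* Choose $q$ individuals for which $f^i(x)-cx$ is non-increasing. Condition on the set $\mathcal I=\mathcal I_-\cup\mathcal I_+$, on the data outside it, and on any randomness used in fitting. Then $\hat g$ is fixed, and the members of $\mathcal I$ fall in $\mathcal I_-$ or $\mathcal I_+$ by independent fair coin flips.

Let $m^i=F^{-1}(1/2\mid Z^i)$ and $v^i=f^i(m^i)-cm^i-\hat g(Z^i)$. A chosen individual has $r^i\ge v^i$ if it is in $\mathcal I_-$, and $r^i\le v^i$ if it is in $\mathcal I_+$. Hence, for every $y$, the count defining $T$ is at least

$$\#\{\text{chosen }i\in\mathcal I_-:v^i>y\}+\#\{\text{chosen }i\in\mathcal I_+:v^i\le y\}.$$

Sort the chosen members of $\mathcal I$ by $v^i$, breaking ties by index. This order does not depend on the coin flips. The displayed quantity is at least the minimum, over all cuts of this list, of the number of minus signs after the cut plus the number of plus signs before it.

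Unconditionally, the list has a $\mathrm{Bin}(q,2u)$ length and independent fair signs. The minimum therefore has the law of $T^0$. Thus $T$ stochastically dominates $T^0$, and $\mathbb P[G(T)\le\alpha]\le\alpha$. $\square$

**Lemma A3.** *With $\lambda=qu$ and $0<\eta\le1$, we have $G((1-\eta)\lambda)\le2e^{-\eta^2\lambda/18}$.*

*Proof of Lemma A3.* Write

$$T^0=\#\{j:S_j=-1\}+\min_{0\le k\le q}\sum_{j\le k}S_j.$$

The first term is at most $(1-\eta/2)\lambda$ with probability at most $e^{-\eta^2\lambda/8}$. Apply Doob's inequality to $\exp(-a\sum_{j\le k}S_j)$ with $a=\eta/4$. It shows that the second term is at most $-\eta\lambda/2$ with probability at most

$$\exp\{-a\eta\lambda/2+2\lambda(\cosh a-1)\}\le\exp\{-a\eta\lambda/2+1.1\lambda a^2\}\le e^{-\eta^2\lambda/18}.\qquad\square$$

*Proof of Theorem 4.* Let $p_-$ and $p_+$ be the outcome densities in $\mathcal I_-$ and $\mathcal I_+$. Consider a middle dose $x=F^{-1}(v)$, with $u<v\le1-u$. Averaging (5) over the extreme doses gives

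$$\frac{p(y'\mid x)}{p(y\mid x)}\le\frac{p_+(y')}{p_+(y)}\quad(y'>y),\qquad\frac{p(y'\mid x)}{p(y\mid x)}\le\frac{p_-(y')}{p_-(y)}\quad(y'\le y).$$

Integrating over $y'$ yields $1/p(y\mid x)\le1/p_+(y)+1/p_-(y)$. Hence $p(y\mid x)\ge\min\{p_-(y),p_+(y)\}/2$.

Middle doses have probability $1-2u$, so (2) implies $\nu_{2u}\ge\min(p_-,p_+)/2$. Since $2u\le\ell/\bar q\le\bar\theta$,

$$\int\min(p_-,p_+)\,dy\le2\delta(2u)\le2\bar q/n.$$

By (5), $p_+/p_-$ is non-decreasing, so $A=\{p_+>p_-\}$ is an upper set. Therefore

$$T\le\#\{i\in\mathcal I_-:Y^i\in A\}+\#\{i\in\mathcal I_+:Y^i\notin A\}.$$

The right side is binomial with mean $nu\int\min(p_-,p_+)\,dy\le2u\bar q\le\ell$. The upper-tail Chernoff bound gives $\mathbb P[T>3\ell]\le(e^2/27)^\ell\le\alpha$.

Finally, $\lambda\ge30\ell$, so Lemma A3 with $\eta=0.9$ gives $G(3\ell)\le2e^{-1.35\ell}\le\alpha$. $\square$

*Proof of Theorem 5.* Let $z=\bar\Phi^{-1}(q/(2n))$, which is eventually bounded below by a positive constant, and let $t=\sqrt{2\log q}$. Work with

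$$Y'=(Y-cX)/\sigma=bX+\varepsilon,\qquad b=(\beta-c)/\sigma.$$

The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. Hence there is a fixed $\zeta\in(0,1/2)$ such that, eventually,

$$2\bar\Phi((1-\eta)z)\ge(1+\zeta)\frac qn,\qquad2\bar\Phi((1+\eta/2)z)\le(1-2\zeta)\frac qn.\tag{A4}$$

*(a)* Here $bt=(1-\eta)z$. For $|x|\le t$, the conditional density of $Y'$ is at least $\phi(|y|+bt)$, whose integral is $2\bar\Phi(bt)$. By (A4), this function can be scaled down to a measure $\mu$ of mass $a=(1+\zeta)q/n$.

Define $Q(\cdot\mid x)=P(\cdot\mid x)$ for $|x|\le t$, and $Q(\cdot\mid x)=\mu+(1-a)P(\cdot\mid x)$ otherwise. Then

$$\mathrm{TV}(P^n,Q^n)\le2na\bar\Phi(t)=O(1/t)\to0.$$

An individual whose curve for $Y'$ is constant has $\tau^i=c$. So Lemma A2 bounds the power by $\alpha+\mathbb P[\mathrm{Bin}(n,a)<q]+o(1)=\alpha+o(1)$.

*(b)* Here $\lambda=\log q\to\infty$, and $t'=\bar\Phi^{-1}(u)\sim t$. Thus $bt'\ge(1+\eta/2)z$ eventually. Choosing $y=0$ bounds $T$ by a binomial variable with mean at most $2nu\bar\Phi(bt')\le(1-2\zeta)\lambda$. By Chebyshev's inequality, $T\le(1-\zeta)\lambda$ with probability tending to one. By Lemma A3, $G((1-\zeta)\lambda)\to0$. $\square$

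### A1.3 The roles of knockoffs and linearity

*Proof of Theorem 6.* *(a)* Generate the unordered tuples first. Given a tuple $(x_0,\dots,x_K)$, construct the individual's curve as in Lemma A2, using $\mu(dy)=\min_kp(y\mid x_k)\,dy$. Only the values of the curve on this tuple need to have the correct laws. Then order each tuple uniformly at random. By exchangeability, the data, including the knockoffs, have exactly their law under $P$.

Take $\theta=1/(2K+2)$. We have

$$\min_kp(y\mid x_k)\ge\nu_\theta(y)-\sum_{k=0}^K\big(\nu_\theta(y)-p(y\mid x_k)\big)_+.$$

By (2), the right side has expectation $\nu_\theta(y)/2$. Individuals are thus independently given constant curves with probability at least $\delta(\theta)/2\ge2q/n$. By Chernoff's bound, $\mathcal H_q$ fails with probability at most $e^{-q/4}$. Conditioning on the unordered tuples and the curves, swap-validity gives the claim.

*(b)* Take as knockoffs the values $F^{-1}\big((U^i+k/(K+1))\bmod1\big)$, for $k\in[K]$, in random order. The resulting tuple is exchangeable.

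Apply the corner test with $c=0$, $\hat g=0$, and $u=1/(K+1)$, regarding the unordered tuple as the covariate and the treatment as uniform on it. This is swap-valid by Theorem 3. For our construction, the treatment is the smallest entry of its tuple when $U^i\le u$, and the largest when $U^i>1-u$, up to null events. The test therefore coincides with that of Theorem 4, whose conditions on $u$ hold.

*(c)* For sufficiency, take $K+1=\lceil2\bar q/\ell\rceil$ in (b). For necessity, suppose power $1/2$ is attained at $q=C\bar q$. By (a), $\delta(1/(2K+2))<4C\delta(\bar\theta)$ for large $n$. Monotonicity of $\delta$ and (A3) then give $1/K=O(\bar\theta)=O(1/\bar q)$. Theorem 2 supplies the order of $\bar q$. $\square$

*Proof of Theorem 7.* Rescale so that $\sigma=1$ and $\beta=b=\sqrt s$.

*Lower bounds.* Independently give each individual, with probability $a$, a constant curve uniform on $[-h,h]$. Otherwise, give it the curve $bx+\varepsilon$. All curves are affine. Let $Q$ be the law of one observation. Let $Q'$ agree with $Q$ for $|x|\le t$ and with $P$ for $|x|>t$. Then

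$$\mathrm{TV}(Q^n,Q'^n)\le2na\bar\Phi(t),\qquad\chi^2(Q'\|P)\le\frac{a^2}{2h}\int_{|x|\le t}e^{(s-1)x^2/2+bh|x|+h^2/2}\,dx.$$

Let $\gamma>0$ be a small constant, and let $C$ denote constants depending only on $s$.

If $s<1$, take $t=\infty$, $h=1$, and $a=\gamma/\sqrt n$. Then $Q'=Q$ and $n\chi^2\le C\gamma^2$.

If $s>1$, let $t$ solve $ne^{-(1+s)t^2/2}=t^2$, and take $h=1/t$ and $a=\gamma e^{-st^2/2}/t$. Then

$$2na\bar\Phi(t)\le\gamma,\qquad n\chi^2\le Cna^2e^{(s-1)t^2/2}=C\gamma^2,\qquad na=\gamma\,n^{1-R^2}t^{2R^2-1},$$

with $t^2\asymp\log n$.

In both cases, $\mathrm{TV}(P^n,Q'^n)\le\frac12(e^{n\chi^2}-1)^{1/2}$, so $\mathrm{TV}(P^n,Q^n)\le1/4$ for small $\gamma$. At $q=na/2$, any test valid for affine curves has power at most $\alpha+e^{-na/8}+1/4$. This is below $1/2$ for large $n$, which proves both lower bounds.

*Upper bounds.* For $s>1$, use $N^*_{\mathrm{lin}}\le N^*$ and Theorem 2. It remains to construct a test at $q=O(\sqrt n)$.

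Write $r^i=Y^i-bX^i=a^i+d^iX^i$, where $d^i=-b$ for unaffected individuals. Choose a bounded even function $w$, supported on $[-1,1]$, with $\mathbb Ew(X)=0$ and $\mathbb E[w(X)X^2]=1$. Then $V^i=w(X^i)(r^i)^2$ has mean $(d^i)^2$. With $M=\log n$, reject if

$$\max_i|r^i|\le M,\qquad\sum_iV^i\le A\sqrt n,\qquad\sum_i(V^i)^2\le An.$$

Under $P$, the $r^i$ are standard normal and independent of the treatments. For a large constant $A$, the power is therefore at least $1/2$ for all large $n$.

To check validity, call $i$ *large* if $|a^i|+|d^i|>M$. A large individual has $|r^i|>M$ with probability at least $\bar\Phi(1)$. Fix an integer $k$ with $(1-\bar\Phi(1))^k\le\alpha$. If at least $k$ individuals are large, the first condition alone gives level $\alpha$.

Otherwise, let $\mathcal S$ contain the individuals that are not large. They satisfy $|V^i|\le\|w\|_\infty M^2$. On the rejection event, so do the fewer than $k$ large ones. Rejection thus implies $\sum_{\mathcal S}V^i\le2A\sqrt n$ for large $n$. Put $v=\sum_{\mathcal S}\mathbb E(V^i)^2$.

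If $v>2An$, Chebyshev's inequality gives

$$\mathbb P\Big[\sum_{\mathcal S}(V^i)^2\le An\Big]\le\frac{4\|w\|_\infty^2M^4}{v}\le\alpha$$

for large $n$.

If $v\le2An$, then under $\mathcal H_q$ the sum $\sum_{\mathcal S}V^i$ has mean at least $(q-k)s$ and variance at most $2An$. For $q=C'\sqrt n$ with $C'$ large, the rejection probability is at most

$$\frac{2An}{\big((q-k)s-2A\sqrt n\big)^2}\le\alpha.$$

None of the thresholds on $n$ depends on the curves, so the test is valid for all sufficiently large $n$. $\square$
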